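# Transfer from a Generic Source: Kernel Bandit Regret without the Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel contextual bandits in which the target reward is a source reward plus a residual of bounded RKHS norm. Bounds that depend only on this norm must cover the zero source, for which regret can be linear. We show that such sources are exceptional. We assume that the source contains a Gaussian process component with the same kernel, that it has been learned accurately, and that the candidate sets, of size K ≤ poly(T), are independent of it. The residual may be chosen adversarially after the source is drawn. For every bounded kernel, regret min{K^{2/5}T^{3/5}, T^{2/3}} is then attainable up to a factor T^{o(1)}, and we construct kernels for which this is optimal. For a fixed candidate set the regret is T^{1/2+o(1)}. For the ReLU neural tangent kernel on the D-sphere with bounded K, the optimal exponent in this model is (3D+1)/(5D+2). These rates hold whenever the Gaussian amplitude, relative to the residual norm, is much larger than (log T)^{−1/2}. At a small constant multiple of that threshold, regret can be linear.

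## 1 Introduction

A common way to reuse a pretrained model is to keep its predictions and learn a correction. In regression, the cost of this depends on the correction alone, since the predictions can be subtracted from the labels.

Bandit analyses use the same subtraction. Transfer-NeuralUCB (Anonymous, 2026) centers its online model at a source-trained network, and the resulting bound replaces the norm of the target by a residual complexity. Its authors point out that the information-dependent term of the bound remains. That term is large. For the ReLU neural tangent kernel (NTK), even the optimal worst-case regret exponent tends to one with the input dimension.

However, subtracting the source changes which actions are optimal. A bandit learner needs the residual only where it decides between nearly tied actions, and the source determines which ties a small residual can create. This suggests a question: *is correcting a typical source as hard as learning the residual from scratch?*

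It can be polynomially easier. We let the source be an arbitrary function plus a Gaussian process, and let an adversary choose the residual after seeing it. With an accurate source predictor and polynomially many candidates chosen independently of the source, the information gain disappears from the regret. We give one algorithm and matching lower bounds (Table 1). The main step is a geometric theorem: no bounded residual can create many near-ties in independent directions.

**Table 1.** Worst-case regret up to factors T^{o(1)}. The last column is proved here under Assumptions 4.1–4.2, with a Gaussian component of constant amplitude.

| Setting | Lower bound, zero source | Generic source |
|---|---|---|
| All kernels, K = 2 | T^{3/4} | T^{3/5}, tight |
| All kernels, K = T | T | T^{2/3}, tight |
| All kernels, one fixed set, K = T | T | T^{1/2}, tight |
| NTK on 𝕊^D, K = 2 | T^{(3D+1)/(4D+2)} | T^{(3D+1)/(5D+2)}, tight |
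| NTK on 𝕊^D, one fixed set, K = T | T^{(2D+1)/(2D+2)} | at most T^{1/2} |

Appendix A discusses earlier work and the origins of the middle column.

## 2 Problem Setting

### 2.1 Notation and learning phases

**Notation.** The candidate sets $\mathcal A_1,\dots,\mathcal A_T$ have at most $K$ actions each, where $K\ge2$. On their union $\mathcal U$, the kernel has a known feature map $\phi:\mathcal U\to\mathbb R^p$ with $\|\phi\|\le1$. The dimension $p$ is unrestricted. For an amplitude $\sigma\in(0,1]$, put

$$\ell=\log(KT),\qquad \Lambda=\exp\!\big(\sqrt\ell\,(\log\ell+1/\sigma)\big).$$

We write $A\lesssim B$ for $A\le\Lambda^CB$. If $K\le T^{O(1)}$ and $\sigma\sqrt{\log T}\to\infty$, then $\Lambda=T^{o(1)}$.

Constants $c,C>0$ are absolute, except that in NTK statements they may depend on the dimension and depth. We assume that $T$ exceeds such a constant. "The NTK" is the normalized infinite-width kernel of a fully connected ReLU network of depth at least two on $\mathbb S^D$, with $D\ge2$.

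**Source phase.** The learner obtains a predictor $f_b$ of the source reward $r_{\rm src}$.

**Online phase.** The target reward is

$$r_u(z)=r_{\rm src}(z)+\langle\phi(z),u\rangle,\qquad\|u\|\le1,$$

with $u$ unknown. In round $t$ the learner sees $\mathcal A_t$, plays $z_t\in\mathcal A_t$, and receives $Y_t=r_u(z_t)+\eta_t$. Its regret is

$$R_T=\sum_{t=1}^T\Big[\max_{z\in\mathcal A_t}r_u(z)-r_u(z_t)\Big].$$

The transfer certificate of Anonymous (2026, Assumption 4.2) bounds the residual norm by $S=\epsilon/\sqrt{\lambda_{\rm src}}$. Rescaling features and rewards makes $S=1$. After this rescaling, $\sigma$ measures the source amplitude relative to $S$.

### 2.2 Ties and spanners

A *difference* is a vector $\phi(z)-\phi(z')$ with $z,z'\in\mathcal U$. An action is *$\Delta$-optimal* in a set if its reward $r_u$ is within $\Delta$ of the maximum on that set. A *$\Delta$-tie of round $t$* is the difference of two $\Delta$-optimal actions of $\mathcal A_t$. Vectors are *$\rho$-independent* if each has distance at least $\rho$ from the span of the others.

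An *$n$-spanner* of a finite set of vectors $\mathcal V$ consists of $\min\{n,\operatorname{rank}\mathcal V\}$ members that span a parallelepiped of largest volume. We pad it with zeros to length $n$.

**Lemma 2.1.** *Let $v_1,\dots,v_n$ be an $n$-spanner of $\mathcal V$. Each $v\in\mathcal V$ equals $\sum_ia_iv_i+v^\perp$, where $|a_i|\le1$ and $v^\perp$ is orthogonal to the spanner. Moreover:*

*(a) If some $\|v^\perp\|>\rho$, the spanner is $\rho$-independent.*

*(b) If $n=2j$ and $\mathcal V$ lies within $\delta$ of a subspace of dimension at most $j$, then every $\|v^\perp\|\le2\delta$.*

*Proof.* Let $h_i$ be the distance from a nonzero $v_i$ to the span of the others. Exchanging $v_i$ for $v$ cannot increase the volume, so $a_i^2h_i^2+\|v^\perp\|^2\le h_i^2$. This gives the decomposition. If some $v^\perp\neq0$ there is no padding, and (a) follows.

In that case, under (b), the $j$ smallest eigenvalues of the spanner's Gram matrix $G$ sum to at most $2j\delta^2$. Hence $\sum_ih_i^{-2}=\operatorname{tr}G^{-1}\ge j/(2\delta^2)$, and $\min_ih_i\le2\delta$. □

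## 3 Tie-Probing Elimination

The algorithm screens the candidates with the source predictor. It then eliminates actions at increasing precision, estimating the residual only along differences of surviving actions.

### 3.1 Initialization

The inputs are $f_b$, a target regret $R\in[\sqrt T,T]$, a spanner size $m$, and a number $H$. The last two are fixed in Section 4.3.

The *levels* are the numbers $\Delta=1,\frac12,\frac14,\dots$ that are at least $R/T$. The *rates* $q$ are the powers of two from $2^{-\lceil\log_2T\rceil}$ to $1$. Each *cell* $(\Delta,q)$ has parameters

$$\lambda=R\Delta,\qquad\tau=q\Delta/H,\qquad\beta=q\Delta^2/H^2.\tag{1}$$

It keeps its own matrix $V$, initially $\lambda I$, and its own record of observations. Write $[x]_\tau=x\mathbf 1\{|x|\le\tau\}$.

### 3.2 Learning the residual

**Algorithm 1** (round $t$; unspecified choices follow a fixed rule).

1. Set $\mathcal S=\{z\in\mathcal A_t:f_b(z)\ge\max_{\mathcal A_t}f_b-4\}$.
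2. Go through the levels $\Delta$ in decreasing order. At each level pick $x_0\in\mathcal S$ and an $m$-spanner $v_i=\phi(x_i)-\phi(x_0)$ of $\{\phi(z)-\phi(x_0):z\in\mathcal S\}$, with $x_i\in\mathcal S$ and coefficients $a_i(z)$. Visit the cells $(\Delta,q)$ in increasing order of $q$:
   - Add $\sum_iv_iv_i^\top$ to $V$.
   - With probability $q$, *probe*. Draw $i\in[m]$ and $\varepsilon\in\{\pm1\}$ uniformly. Play $x_i$ if $\varepsilon=1$ and $x_0$ otherwise. Record $(v_i,\ \varepsilon(Y_t-f_b(z_t)))$ and end the round.
   - Otherwise, test whether $\max_iv_i^\top V^{-1}v_i\le\beta$. If so, compute
   $$\hat y_i=\frac{2m}q\sum_{(v,Z)\text{ in the record}}[v_i^\top V^{-1}v]_\tau\,Z .$$
   Keep the actions whose score $f_b(z)+\sum_ia_i(z)\hat y_i$ is within $6\Delta$ of the best in $\mathcal S$, and move to the next level. If the test fails, move to the next rate.
3. If no probe occurred, play any action of $\mathcal S$.

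A round reaches a high probing rate only if its ties point in directions that have rarely appeared before.

## 4 Regret Analysis

### 4.1 Assumptions and main results

**Assumption 4.1** (Generic source)**.** We have $r_{\rm src}(z)=\mu(z)+\sigma\langle\phi(z),\xi\rangle$ with $\xi\sim N(0,I_p)$. The function $\mu$ and the candidate sets are arbitrary, but are fixed before $\xi$ is drawn.

**Assumption 4.2** (Predictor and noise)**.** The predictor satisfies $\max_{\mathcal U}|f_b-r_{\rm src}|\le R/T$. The $\eta_t$ are independent, centered, 1-sub-Gaussian, and independent of the source phase.

For example, averaging $C\ell(T/R)^2$ source labels per action, with 1-sub-Gaussian noise, gives such a predictor with high probability. We assume nothing about the norm of $\mu$ or the eigenvalues of the kernel.

**Theorem 4.3** (Upper bounds)**.** *Choose $R$ as follows:*

*(a) $R=\min\{K^{2/5}T^{3/5},\,T^{2/3}\}$, for any kernel;*

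*(b) $R=\sqrt T$, for any kernel, if $\mathcal A_1=\dots=\mathcal A_T$;*

*(c) $R=\min\{T,\,(KT)^{(3D+1)/(5D+2)}\}$, for the NTK.*

*Under Assumptions 4.1–4.2, with probability at least $1-1/T$ over $\xi$, Algorithm 1 satisfies*

$$\sup_{\|u\|\le1}\mathbb E\,R_T\lesssim R.$$

*The expectation is over the online phase only.*

Let $\mathfrak R_T(r_{\rm src})=\inf\sup_{\|u\|\le1}\mathbb E R_T$ under standard Gaussian noise. The infimum is over learners that know $r_{\rm src}$ exactly and know all candidate sets in advance.

**Theorem 4.4** (Lower bounds)**.** *For every $\sigma\in(0,1]$ there are instances of Assumption 4.1, depending on $T$, on which the following hold with probability $1-o(1)$ as $T\to\infty$.*

*(a) For every $K\ge2$, with a suitable kernel and $\mu=0$,*
$$\mathfrak R_T\ge c\,\sigma\min\{K^{2/5}T^{3/5},\,T^{2/3}\}.$$

*(b) For one fixed set of $T$ actions, with a suitable kernel and $\mu=0$,*
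$$\mathfrak R_T\ge c\min\big\{T,\ \sqrt T\exp(c\sqrt{\log T}/\sigma)\big\}.$$

*(c) For the NTK with $K=2$ and a suitable $\mu$,*
$$\mathfrak R_T\ge c\,\big(T/\sqrt{\log T}\big)^{(3D+1)/(5D+2)}.$$

• **What makes a source easy to correct?** The ratio $\sigma$ of its random amplitude to the residual norm has a threshold of order $(\log T)^{-1/2}$. Well above it, the rates of Theorem 4.3 hold up to $T^{o(1)}$ for polynomial $K$. At a small constant multiple of it, Theorem 4.4(b) gives linear regret. That bound also shows that the term $\sqrt\ell/\sigma$ in $\log\Lambda$ is necessary.

• **Comparison with existing bounds.** The online bound of Anonymous (2026) is at best $\widetilde O(\widetilde d\sqrt T)$, where $\widetilde d$ is an effective dimension. Standard methods applied to the residual give $\widetilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the information gain (Valko et al., 2013), or $O(\sqrt K\,T^{3/4})$ (Abe & Long, 1999; Foster & Rakhlin, 2020). For the zero source, $\sqrt{T\gamma_T}$ is necessary up to logarithms for general kernels (Ma & Scarlett, 2026). Theorem 4.3 passes below these rates by using the source reward itself.

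### 4.2 Proof, part I: a generic source has few independent ties

For a bounded set $A$ and a standard Gaussian vector $g$, the Gaussian width and the Wills functional are

$$w(A)=\mathbb E\sup_{v\in A}\langle v,g\rangle,\qquad W(A)=\mathbb E\sup_{v\in A}e^{\langle v,g\rangle-\|v\|^2/2}.$$

The first lemma bounds the set of all points that some residual can make nearly optimal.

**Lemma 4.5** (Isolation under adversarial shifts)**.** *Let $X$ be finite, $F:X\to\mathbb R$, $\psi:X\to\mathbb R^p$, and $w=w(\psi(X))$. Let $\mathcal P$ contain $\psi(x)$ whenever, for some $\|u\|\le1$, the point $x$ is $\Delta$-optimal for $F+\langle\psi,\sigma\xi+u\rangle$. For all $a,s>0$,*

$$\log\mathbb E\,W(a\mathcal P)\le asw+\frac{a\Delta}{\sigma s}+\frac1{2\sigma^2s^2}.$$

We apply it to sums of candidate sets, after projecting out a subspace on which the residual is handled by a net.

**Lemma 4.6** (One scale)**.** *Fix sets $\mathcal C_1,\dots,\mathcal C_N\subseteq\mathcal U$, integers $k,B\ge1$, and a subspace $E$ of dimension at most $d$. Let $\Pi$ project onto $E^\perp$, and put $w=\sum_iw(\Pi\phi(\mathcal C_i))$. With $C_0=25000$, suppose*

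$$k\log(8B)\ge\frac{C_0w}{\sigma\rho}\Big(\frac\Delta\rho+\frac1{\sqrt k}\Big).\tag{2}$$

*Consider the event that, for some $\|u\|\le1$, there are $k$ indices $i$ with $\Delta$-optimal actions $z_{i0},\dots,z_{iB}$ in $\mathcal C_i$ such that the $kB$ vectors $\Pi(\phi(z_{ib})-\phi(z_{i0}))$, $b\geq1$, are $\rho$-independent. Its probability is at most $(1+4N/\Delta)^de^{-k/5}$.*

Iterating over $O(\sqrt\ell)$ scales gives the geometric theorem.

**Theorem 4.7** (Geometry of ties)**.** *Under Assumption 4.1 there is $m_0=\lceil\Lambda^{C}\rceil$ such that, with probability at least $1-1/T$, the following hold for all $\|u\|\le1$, all powers of two $\Delta,\delta\in[T^{-3},32]$, and all $j\in[T]$.*

*(i) The $\Delta$-ties of any one candidate set lie within $\Delta/64$ of a subspace of dimension at most $m_0$.*

*(ii) For every choice of at most one $\Delta$-tie per round, there is a subspace of dimension at most $j$ such that the number of chosen ties farther than $\delta$ from it is*

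$$\lesssim T\min\{K,1/\delta\}\big(\Delta/\delta+j^{-1/2}\big).$$

These statements are proved in Appendices C and D.

### 4.3 Proof, part II: from ties to regret

Take $m=2m_0$ and $H=Cm^2\ell$ with $C$ large. Since $|r_u-f_b|\le2$, Step 1 keeps every optimal action and keeps only 8-optimal actions. Thus $R_T\le8T$, and we may assume $H\le T$ and $R<T$. Fix $\xi$ in the event of Theorem 4.7, and fix $u$ and $f_b$.

An estimate at level $\Delta$ is *accurate* if $|\hat y_i-\langle v_i,u\rangle|\le\Delta/m$. A round is *clean at level $\Delta$* if it reaches that level and all its estimates at earlier levels were accurate.

**Lemma 4.8** (Estimation)**.** *(a) When a round enters level $\Delta$ clean, $\mathcal S$ contains an optimal action and contains only $32\Delta$-optimal actions.*

*(b) With probability at least $1-1/T$, at every level $\Delta$ the number of rounds with an inaccurate estimate is $\lesssim R/\Delta$.*

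**Lemma 4.9** (Cost of probing)**.** *In each case of Theorem 4.3, the number $n$ of rounds that enter a cell $(\Delta,q)$ clean always satisfies $q\Delta n\lesssim R$.*

Both lemmas are proved in Appendix E.

*Proof of Theorem 4.3.* Charge each round to the last level $\Delta$ at which it is clean. By Lemma 4.8(a), its regret is at most $32\Delta$. There are three possibilities.

- The round probes at that level. The expected cost of such rounds is $\lesssim R$ per cell, by Lemma 4.9.
- It makes an inaccurate estimate there. These rounds cost $\lesssim R$ per level on the event of Lemma 4.8(b). Failure of that event adds at most $8$ to the expected regret.
- It completes the final level, where $\Delta<2R/T$. These rounds cost at most $64R$.

Summing over the $O(\ell^2)$ cells proves the theorem. □

## 5 Hard Instances

This section proves Theorem 4.4. Unused rounds offer a single action.

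Parts (a) and (c) use a standard testing argument. Consider residuals $u_\omega$, $\omega\in\{\pm\}^j$, and $j$ disjoint intervals of rounds. Suppose that flipping $\omega_i$ changes no reward offered before interval $i$. Fix the other signs. Let $G_\pm$ be the expected regrets in interval $i$, and $P_\pm$ the laws of the history up to its end. Assume:

- In $T_0$ rounds of the interval, the two residuals have different optimal actions, each better than all alternatives by at least $\gamma$.
- $\mathrm{KL}(P_-\|P_+)\le C(1+G_-/(T_0\gamma))$.

Either $G_-\ge T_0\gamma$ or the divergence is at most $2C$. In the second case, apply (B3) to the event that the action optimal under $+$ is played in at least half of these $T_0$ rounds. This gives $G_++G_-\ge T_0\gamma e^{-2C}/4$. Averaging over $\omega$ yields

$$\mathfrak R_T\ge c\,jT_0\gamma.\tag{3}$$

### 5.1 Regular polygons: part (a)

By using fewer actions, we may assume $K\le T^{1/6}$. Put

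$$\alpha=(K/T)^{1/5}\le\frac1K,\qquad n=\Big\lfloor\frac1{K\alpha^3}\Big\rfloor,\qquad T_0=\Big\lfloor\frac{K^2}{\alpha^2}\Big\rfloor,\qquad j=\Big\lfloor\frac1{16\alpha^2}\Big\rfloor.$$

In each of $n$ orthogonal planes, take $K$ equally spaced unit vectors as features. Offer these polygons in turn for $T_0$ rounds each. This uses $nT_0\le T$ rounds.

Call a plane *good* if the projection of $\xi$ onto it has length in $[1,2]$ and is within angle $\alpha$ of a bisector of adjacent vertices. Planes are good independently, with probability $(e^{-1/2}-e^{-2})K\alpha/\pi>K\alpha/7$. So with probability $1-o(1)$ there are $j$ good planes.

In each of these $j$ planes, let the residual rotate the projection of $\sigma\xi$ to angle $\pm\alpha$ from the bisector. This costs norm at most $4\alpha$ per plane, so $\|u_\omega\|\le1$. The optimal vertex is at angle $\pm\pi/K$, and it beats the others by at least

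$$\gamma=2\sigma\sin\alpha\,\sin(\pi/K)\asymp\sigma\alpha/K.$$

Playing the vertex at angle $\theta\in[-\pi,\pi]$ contributes at most $8\alpha^2\theta^2$ to the divergence. Either $|\theta|=\pi/K$ or $|\theta|\ge3\pi/K$. In the second case the play costs at least $\sigma[\cos(\theta/3)-\cos(2\theta/3)]\ge c\sigma\theta^2$. Therefore

$$\mathrm{KL}(P_-\|P_+)\le C\alpha^2\big(T_0/K^2+G_-/\sigma\big)\le C\big(1+G_-/(T_0\gamma)\big),$$

using $K\alpha\le1$. Now (3) gives $\mathfrak R_T\ge c\sigma K/\alpha^3=c\sigma K^{2/5}T^{3/5}$. □

### 5.2 Orthogonal actions: part (b)

Put $x=\sqrt{2\log T}$, $y=\min\{x,1/(2\sigma)\}$, and $n=\lfloor\frac T2\Pr(\xi_1\ge x-y)\rfloor$. If $y=x$, then $n=\lfloor T/4\rfloor$. Otherwise the Gaussian tail bound gives $n\ge ce^{xy/2}/(1+x)$. In both cases $n\ge c\min\{T,e^{x/(8\sigma)}\}$.

Give action $i\in[T]$ the feature $\delta e_i$, where $\delta=\sqrt{n/T}$. With probability $1-o(1)$, all $\xi_i\le x$ and at least $n$ indices have $\xi_i\ge x-y$. For each such index, the residual $u=e_i$ makes action $i$ best by at least $\delta/2$.

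Under $u=0$, one of these actions is played at most $T/n$ times in expectation. The divergence from $u=0$ to the corresponding $u=e_i$ is at most $1/2$. By the inequalities of Markov and Pinsker, under $u=e_i$ that action is played more than $T/2$ times with probability at most $2/n+1/2\le3/4$. Hence $\mathfrak R_T\ge\sqrt{nT}/16$. □

### 5.3 The neural tangent kernel: part (c)

Choose $j\asymp h^{-D}$ points $x_i$ in a spherical cap of radius $\pi/4$, at mutual distance at least $4h$. Let $b_i$ be the even function consisting of rescaled smooth bumps of height one and radius $h$ at $\pm x_i$. For $f=\sum_i\omega_ib_i$, the supports are disjoint, so (B4) and interpolation give

$$\|f\|_{\rm NTK}^2\le C\|f\|_{L^2}\|f\|_{H^{D+1}}\le Cj/h.$$

With $\Delta=c\sqrt{h/j}$, the residuals $2\Delta\sum_i\omega_ib_i$ thus have norm at most one.

Let $A=\lceil C\sqrt{h\log T}/\Delta\rceil$. For each $i$, choose distinct points $x_{i,a}$, $-A\le a\le A$, very close to one another and with $x_{i,0}$ at distance $2h$ from $x_i$. They lie outside all bumps. Set $\mu(x_i)=0$ and $\mu(x_{i,a})=a\Delta$. For $i=1,\dots,j$ in turn, offer the pairs $\{x_i,x_{i,a}\}$ in *decreasing* order of $a$, each for $T_0=\lceil\Delta^{-2}\rceil$ rounds.

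Write $g=r_{\rm src}-\mu$. If the points are close enough, (B4) shows that with probability $1-o(1)$, for all $i$ and $a$,

$$|g(x_{i,0})-g(x_i)|\le A\Delta,\qquad|g(x_{i,a})-g(x_{i,0})|\le\Delta/2.$$

Choose $a_i$ with $|a_i\Delta+g(x_{i,0})-g(x_i)|\le\Delta/2$. The source gap $r_{\rm src}(x_{i,a})-r_{\rm src}(x_i)$ lies in $[-\Delta,\Delta]$ for $a=a_i$ and is nonnegative for $a>a_i$.

Let interval $i$ consist of the pairs with $a\ge a_i$. In its last $T_0$ rounds, $\omega_i$ determines the optimal action with gap at least $\gamma=\Delta$. Under $\omega_i=-$, each play of $x_i$ in the interval costs at least $\Delta$ and contributes $8\Delta^2$ to the divergence. Other plays contribute nothing. So $\mathrm{KL}(P_-\|P_+)\le8\Delta G_-$, and (3) gives

$$\mathfrak R_T\ge cj/\Delta\asymp j^{(3D+1)/(2D)}.$$

The construction takes $j(2A+1)T_0\asymp j^{(5D+2)/(2D)}\sqrt{\log T}$ rounds. Choosing $h$ so that this is of order $T$ and at most $T$ proves (c). □

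For the zero source one pair per bump suffices. The same calculation then gives the exponent $(3D+1)/(4D+2)$ in Table 1.

## 6 Conclusion

The residual norm does not determine the cost of adapting a source model. Around an accurately known generic source, with polynomially many candidates chosen independently of it, the optimal worst-case exponents are $1/2$ for a fixed set, $3/5$ for bounded changing sets, and $2/3$ for large changing sets.

The results are asymptotic, and $\Lambda^C$ is large at practical horizons. The algorithm works directly with the kernel. We make no claim about its running time or about finite-width training. The NTK lower bound uses a rough deterministic component $\mu$. The optimal NTK exponent for $\mu=0$, or for large changing candidate sets, remains open.

## A Related Work

**Kernel and neural bandits.** The two-action lower bound $T^{3/4}$ in Table 1 is due to Abe & Long (1999). The linear entries come from $T$ orthogonal actions. The fixed-set NTK lower bound follows from the bump construction of Scarlett et al. (2017), and Kassraie & Krause (2022) attain that exponent. Shekhar & Javidi (2022) relate kernel regret to near-optimal sets. Regret near $\sqrt T$ is known for Gaussian process rewards on a fixed domain under smoothness conditions (Scarlett, 2018; Iwazaki, 2025). There the sample path is unknown. Here it is approximately known, the kernel is arbitrary, and an adversary alters the path after seeing it.

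**Transfer with biased data.** Cheung & Lyu (2024), Han et al. (2026), and Anonymous (2026) combine source and online confidence bounds under a mismatch certificate. Our question comes from the residual analysis in the last paper, especially its Corollary D.4 and Remark D.5. These compare correcting and relearning through norms.

**Perturbation and isolation.** Assumption 4.1 follows the idea of smoothed analysis (Spielman & Teng, 2004). Kannan et al. (2018) apply that idea to contexts. Theorem 4.7(ii) plays the role of a margin condition (Rigollet & Zeevi, 2010), but is derived from the model and holds modulo a subspace. That random objectives isolate their maximizers is classical (Mulmuley et al., 1987; Beier & Vöcking, 2006). Ota (2026) uses Gaussian rotation to bound near-maximizer sets under deterministic drifts. Lemma 4.5 also uses an independent Gaussian copy, and allows the drift to depend on the sample. Mourtada (2023) develops the Wills functional as a measure of statistical complexity.

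**Borrowed techniques.** The independent layers come from Auer (2002), and the spanners from Awerbuch & Kleinberg (2008). Randomizing to cancel a baseline appears in Greenewald et al. (2017), and truncated estimates in Bubeck et al. (2013). The sampling step in Appendix D is in the style of Clarkson (1995).

## B Imported Results

**(B1)** (McMullen, 1991; Vitale, 1996.) For a compact convex set $A$, $W(A)\le e^{w(A)}$.

**(B2)** (Šidák, 1967.) For a centered Gaussian vector $(Z_i)$ and $t>0$, $\Pr(\max_i|Z_i|<t)\ge\prod_i\Pr(|Z_i|<t)$.

**(B3)** (Bretagnolle–Huber; Lattimore & Szepesvári, 2020, Theorem 14.2.) For laws $P,P'$ and any event $A$, $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.

**(B4)** (Bietti & Mairal, 2019; Bietti & Bach, 2021.) The NTK eigenvalue on spherical harmonics of degree $n$ is $O((1+n)^{-D-1})$, and has exactly this order for even $n$. Thus the NTK norm of an even function is at most a constant times its Sobolev $H^{(D+1)/2}$ norm. By Sobolev embedding, also $\|\phi(z)-\phi(z')\|^2\le C\operatorname{dist}(z,z')$.

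## C Proof of Lemmas 4.5 and 4.6

### C.1 Lemma 4.5

Extend $F$ and $\psi$ linearly to distributions on $X$. Let $g$ be an independent copy of $\xi$, and put

$$y=\xi+sg,\qquad\kappa=\frac a{\sigma s},\qquad L(v)=a\langle v,g\rangle-\frac{a^2}2\|v\|^2.$$

The concave quadratic function

$$\Psi(x)=\kappa\big(F(x)+\sigma\langle\psi(x),\xi\rangle\big)+L(\psi(x))$$

depends on $(\xi,g)$ only through $y$. Let $x_*$ maximize it over distributions, and put $v_*=\psi(x_*)$. Then $v_*$ is a function of $y$. For any $x$, with $v=\psi(x)$, first-order optimality gives

$$\Psi(x)\le\Psi(x_*)-\tfrac{a^2}2\|v-v_*\|^2.$$

If $x$ is $\Delta$-optimal for some $\|u\|\le1$, then

$$F(x_*)+\sigma\langle v_*,\xi\rangle\le F(x)+\sigma\langle v,\xi\rangle+\Delta+\|v-v_*\|.$$

Combining the two inequalities, every $v\in\mathcal P$ satisfies

$$L(v)\le L(v_*)+\kappa\Delta+\kappa\|v-v_*\|-\tfrac{a^2}2\|v-v_*\|^2\le L(v_*)+\kappa\Delta+\frac{\kappa^2}{2a^2}.\tag{4}$$

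Given $y$, the vector $g$ is Gaussian with mean $sy/(1+s^2)$ and covariance $I/(1+s^2)$. Put $t=as/\sqrt{1+s^2}$ and $\tilde y=y/\sqrt{1+s^2}\sim N(0,I)$. Then

$$\mathbb E[e^{L(v_*)}\mid y]=\exp\big(t\langle v_*,\tilde y\rangle-t^2\|v_*\|^2/2\big).$$

By (B1), $\mathbb Ee^{L(v_*)}\le W(t\operatorname{conv}\psi(X))\le e^{asw}$. Since $\mathbb EW(a\mathcal P)=\mathbb E\max_{v\in\mathcal P}e^{L(v)}$, the lemma follows from (4). □

### C.2 Lemma 4.6

Put

$$h^2=8\log(8B),\qquad a=h/\rho,\qquad\theta=\Delta/\rho+k^{-1/2},\qquad s=200\theta/(\sigma h).$$

*Step 1 (reduction).* Condition on the component $\xi_E$ of $\xi$ in $E$. Take a $\Delta/(2N)$-net of the unit ball of $E$, of size at most $(1+4N/\Delta)^d$. For each net point $u'$, consider Lemma 4.5 in $E^\perp$, with tolerance $2k\Delta$ and

$$X=\prod_i\mathcal C_i,\qquad\psi(x)=\sum_i\Pi\phi(x_i),\qquad F(x)=\sum_i\big[\mu(x_i)+\langle\phi(x_i),\sigma\xi_E+u'\rangle\big].$$

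The width of $\psi(X)$ is $w$.

Suppose the event occurs for $u$, and let $u'$ approximate $u_E$. With shift $\Pi u$, the objective differs from $\sum_ir_u(x_i)$ by at most $\Delta/2$. Choose one of $z_{i0},\dots,z_{iB}$ in each of the $k$ distinguished sets, and a fixed optimal action in every other set. Each such choice is $(k+1)\Delta$-optimal for the objective. So $\mathcal P$ contains a translate of

$$A=\Big\{\sum_iv_{i,b_i}:0\le b_i\le B\Big\},\qquad v_{ib}=\Pi(\phi(z_{ib})-\phi(z_{i0})).$$

*Step 2 (the Wills functional is large).* With $\varphi$ the standard Gaussian density, $W(aA)=\int\max_{v\in A}\varphi(y-av)\,dy$. In particular, $W$ is translation invariant.

By $\rho$-independence, the vectors $v_{ib}$ with $b\ge1$ have a dual family $v_{ib}^*$ with norms at most $1/\rho$. The regions

$$\{y:|\langle v_{ib}^*,y-av\rangle|<a/2\text{ for all }i,b\},\qquad v\in A,$$

are disjoint. Integrating over them and using (B2),

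$$W(aA)\ge(B+1)^k\big(1-2e^{-h^2/8}\big)^{kB}\ge\big(\tfrac34(B+1)\big)^k\ge e^{kh^2/42}.$$

The last step uses $\frac34(B+1)\ge\frac32\sqrt B$ and $(3/2)^{21/4}>8$.

*Step 3 (Markov's inequality).* By (2) and the choice of $s$, the three terms in Lemma 4.5 are at most $kh^2/1000$, $kh^2/100$, and $kh^2/80000$. For each net point, therefore,

$$\Pr\big(W(a\mathcal P)\ge e^{kh^2/42}\big)\le e^{-0.0127kh^2}\le e^{-k/5}.$$

A union bound over the net completes the proof. □

## D Proof of Theorem 4.7

### D.1 A refinement scheme

Differences have norm at most $2$, so we may assume $\delta<2$. Put $Q=e^{\sqrt\ell}$. Build scales $\delta=\rho_J<\dots<\rho_0$ from below. Double the current scale while it is less than $Q\delta$, and afterwards multiply it by $Q$. Stop on reaching $\rho_0\ge2$. For $\delta\ge T^{-3}/128$,

$$J\le C\sqrt\ell,\qquad\rho_{i-1}/\rho_i\le Q,\qquad\sum_{i=1}^J\rho_{i-1}/\rho_i^2\le6/\delta.\tag{5}$$

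Given a real $k\ge1$, integers $B_i\ge1$, and a large constant $C_1$, define

$$d_0=0,\qquad k_i=\lceil C_1\ell(d_{i-1}+k)\rceil,\qquad d_i=d_{i-1}+k_iB_i.$$

Then

$$d_J\le k\,\Gamma\prod_iB_i,\qquad\text{where }\Gamma=(3C_1\ell)^J\lesssim1.\tag{6}$$

A family $\mathcal V$ of differences *stalls at step $i$* if there is a subspace $E$, spanned by at most $d_{i-1}$ differences, such that:

- $\mathcal V$ lies within $\rho_{i-1}$ of $E$; and
- its projection $\Pi\mathcal V$ onto $E^\perp$ contains $k_iB_i$ vectors that are $\rho_i$-independent.

Start from $E=\{0\}$ and repeatedly apply Lemma 2.1(a) to a $k_iB_i$-spanner of $\Pi\mathcal V$. This shows that **a family that never stalls lies within $\delta$ of the span of at most $d_J$ differences.**

At step $i$ there are at most $(KT)^{2d_{i-1}}$ choices of $E$. For each we will apply Lemma 4.6 at most $KT$ times, with parameters $k_i,B_i,\rho_i$ and at most $(KT)^4$ sets. Provided (2) holds, the total failure probability at that step is at most

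$$\exp\big(C\ell(d_{i-1}+1)-k_i/5\big)\le e^{-10\ell}\tag{7}$$

when $C_1$ is large.

### D.2 Part (i)

Take

$$\delta=\frac\Delta{128},\qquad k=\Big(\frac{C_0Q\sqrt{2\ell}}\sigma\Big)^2,\qquad B_i=\Big\lceil\exp\frac{C_0\sqrt{2\ell}\,\Delta\rho_{i-1}}{\sigma\rho_i^2}\Big\rceil.$$

By (5), $\prod_iB_i\le2^Je^{C\sqrt\ell/\sigma}$. Hence $d_J\lesssim1$ by (6).

Given $t$ and $u$, let $z_0$ be optimal in $\mathcal A_t$. Let $\mathcal V$ consist of the vectors $\phi(z)-\phi(z_0)$ with $z$ being $\Delta$-optimal. Stalling at step $i$ requires $k_i\le K$. It also implies the event of Lemma 4.6 for $k_i$ copies of

$$\mathcal C=\{z\in\mathcal A_t:\|\Pi(\phi(z)-\phi(z_0))\|\le\rho_{i-1}\}.$$

This set depends only on $t$, $z_0$, and $E$. The total width is at most $k_i\rho_{i-1}\sqrt{2\ell}$. The right side of (2) is therefore at most $k_i(\log B_i+1)$, so (2) holds.

By (7), with probability at least $1-Je^{-10\ell}$ none of these families stalls. Every $\Delta$-tie is a difference of two members of $\mathcal V$, so it lies within $2\delta=\Delta/64$ of the resulting subspace.

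### D.3 Part (ii)

Take $B_i=1$ and $k=j/\Gamma$. With a large constant $C_2$, put

$$\chi=\min\{K,1/\delta\},\qquad n=\Lambda^{C_2}T\chi\big(\Delta/\delta+j^{-1/2}\big),\qquad N=\lceil3j\ell T/n\rceil.$$

We show that at most $n$ ties are exceptional. We may assume $n<T$, which forces $k\ge1$ when $C_2$ is large. By (6), $d_J\le j$.

*Step 1 (a fixed list).* Fix a list of $N$ candidate sets, with repetitions allowed. Consider all families formed by choosing some $\|u\|\le1$ and at most one $\Delta$-tie per entry.

For given $i$ and $E$, join two actions of an entry if their projected features are within $\rho_{i-1}$. A tie in a family that stalls with this $E$ has both endpoints in one connected component. Summing along a spanning tree shows that a component with $r$ actions has projected width at most $(r-1)\rho_{i-1}$. All components together thus have width at most $NK\rho_{i-1}$. The undivided entries have total width at most $N\sqrt{2\ell}$.

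Apply Lemma 4.6 to whichever collection has the smaller total width $w$. Then $w/\rho_i\le NQ\chi$, and the right side of (2) is at most

$$\frac{C_0NQ\chi}\sigma\Big(\frac\Delta\delta+k^{-1/2}\Big)\le\frac{4C_0\ell Q\,\Gamma^{3/2}}{\sigma\Lambda^{C_2}}\,k\le k.$$

So (2) holds. With probability at least $1-Je^{-10\ell}$, every such family lies within $\delta$ of the span of at most $j$ differences.

*Step 2 (sampling rounds).* Let $\mathcal B$ be the event that, for some $u$ and some choice of ties, every subspace of dimension at most $j$ is farther than $\delta$ from more than $n$ of them.

Draw $N$ rounds uniformly and independently, and independently of $\xi$. For $\xi\in\mathcal B$, fix a witnessing choice of ties. The sampled ties all lie within $\delta$ of some span of at most $j$ differences with probability at most

$$(KT)^{2j}e^{-Nn/T}\le1/2.$$

Otherwise the conclusion of Step 1 fails for the sampled list. By Fubini's theorem, $\Pr(\mathcal B)\le2Je^{-10\ell}$.

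A union bound over the $O(\ell^2T)$ choices of $(\Delta,\delta,j)$ completes the proof of both parts. □

## E Proof of Lemmas 4.8 and 4.9

### E.1 Lemma 4.8

*Part (a).* The claim holds at level $1$. Suppose it holds at level $\Delta$. The differences of actions in $\mathcal S$ are $32\Delta$-ties, so Theorem 4.7(i) and Lemma 2.1(b) give $\|v^\perp\|\le\Delta$.

If the estimates are accurate, the score of $z$ differs from $r_u(z)-\langle\phi(x_0),u\rangle$ by at most $3\Delta$. The estimates, the vector $v^\perp$, and the predictor each contribute at most $\Delta$. Elimination therefore keeps an optimal action and keeps only $12\Delta$-optimal actions. This proves the claim at level $\Delta/2$.

*Part (b).* Give each cell and round its own independent coin, index, sign, and copy of the reward noise. This does not change the law of the actions. Fix a cell and condition on the randomness of all earlier cells. The rounds that enter the cell, their spanners $v_{t,i}$, and the updated matrices $V_t$ are then fixed. Sums below run over these rounds.

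*Step 1 (a noiseless estimator).* Put

$$y_{t,i}=(r_u-f_b)(x_{t,i})-(r_u-f_b)(x_{t,0}),\qquad\bar u_t=V_t^{-1}\sum_{s\le t,\,i}v_{s,i}y_{s,i}.$$

We have $|y_{t,i}|\le4$ and $|y_{t,i}-\langle v_{t,i},u\rangle|\le2R/T$. The vector $\bar u_t$ minimizes the ridge objective through round $t$. The minimum of that objective increases in round $t$ by at least the loss of $\bar u_t$ in that round. Summing these increases and comparing with $u$,

$$\sum_{t,i}\big(\langle v_{t,i},\bar u_t\rangle-y_{t,i}\big)^2\le\lambda+4mR^2/T.$$

Since $R^2/T\le\lambda$, it follows that $\sum_{t,i}\langle v_{t,i},\bar u_t-u\rangle^2\le18m\lambda$. So all but $72m^3R/\Delta$ rounds satisfy

$$\max_i|\langle v_{t,i},\bar u_t-u\rangle|\le\Delta/(2m).\tag{8}$$

*Step 2 (truncation).* Fix a round $t$ whose spanner passes the test, and one spanner vector $v$ with estimate $\hat y$. Put $c_{s,i}=v^\top V_t^{-1}v_{s,i}$. Then $\sum_{s\le t,i}c_{s,i}^2\le\beta$ and $|c_{t,i}|\le\beta$. Also

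$$\mathbb E\hat y=\sum_{s<t,\,i}[c_{s,i}]_\tau\,y_{s,i},\qquad\langle v,\bar u_t\rangle=\sum_{s\le t,\,i}c_{s,i}y_{s,i}.$$

These differ by at most $4\beta/\tau+4m\beta\le8m\Delta/H$.

*Step 3 (concentration).* Write $\hat y=\sum_{s<t}X_s$ as a sum of independent contributions of rounds, and put $\theta=q/(2m\tau)$. The variable $\theta X_s$ vanishes unless round $s$ probes. When it probes index $i$, it equals $[c_{s,i}]_\tau Z/\tau$, where $|Z|\le2+|\eta_s|$. From $e^x\le1+x+x^2e^{|x|}$ and (1),

$$\log\mathbb Ee^{\pm\theta(\hat y-\mathbb E\hat y)}\le\frac{Cq}{m\tau^2}\sum_{s,i}c_{s,i}^2\le C.$$

Hence $|\hat y-\mathbb E\hat y|\le Cm\ell\Delta/H$ with probability at least $1-e^{-10\ell}$.

By the choice of $H$, the errors in Steps 2 and 3 sum to at most $\Delta/(2m)$. Take a union bound over cells, rounds, and spanner vectors, and combine with (8). □

### E.2 Lemma 4.9

At the smallest rate, $q\Delta n\le1$. At any other rate, each of the $n$ rounds failed the test in cell $(\Delta,q/2)$. From each, choose a spanner vector $v_t$ with $v_t^\top V_t^{-1}v_t>\beta/2$, where $V_t$ belongs to that preceding cell. By Lemma 4.8(a), $v_t$ is a $32\Delta$-tie.

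Let $\delta$ be the power of two with $\lambda\beta/16<\delta^2\le\lambda\beta/4$. We have $\lambda\ge R^2/T\ge1$ and $\beta\geq T^{-4}$, so $\delta\ge T^{-3}$. By (1),

$$q\Delta=\frac{H^2\beta}\Delta\lesssim\frac{\delta^2}{\lambda\Delta},\qquad\delta\le\sqrt\lambda\,\Delta=\frac{\lambda^{3/2}}R.\tag{9}$$

*Vectors near a subspace.* Suppose $n'$ of the $v_t$ lie within $\delta$ of a subspace $E$ of dimension at most $j$. Dropping all other vectors from $V_t$ can only increase $v_t^\top V_t^{-1}v_t$. The matrix determinant lemma then gives the first inequality below, where the sum is over these $n'$ vectors:

$$\frac{n'\beta}2\le\log\det\Big(I+\frac1\lambda\sum v_tv_t^\top\Big)\le j\log(1+4T)+\frac{n'\delta^2}\lambda.$$

The second inequality bounds the determinant by the product of its blocks on $E$ and $E^\perp$. Since $\delta^2/\lambda\le\beta/4$, we obtain

$$q\Delta n'\lesssim j/\Delta.\tag{10}$$

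*The remaining vectors.* Take $j=\lceil\lambda\rceil$, so that (10) is $\lesssim R$. If $\delta\ge2$, no vectors remain. Otherwise (9) gives $j^{-1/2}\le\Delta/\delta$. By Theorem 4.7(ii), we can choose $E$ so that the number of remaining vectors is $\lesssim T\min\{K,1/\delta\}\Delta/\delta$. Using (9) again,

$$q\Delta n\lesssim R+\frac T\lambda\min\{K\delta,1\}.\tag{11}$$

*Case (a).* The last term is at most $T/\lambda\le T^2/R^2$. By (9), it is also at most $T(K\delta)^{2/3}/\lambda\le T(K/R)^{2/3}$. The first bound equals $R$ when $R=T^{2/3}$, and the second equals $R$ when $R=K^{2/5}T^{3/5}$.

*Case (b).* If $\delta\ge\Delta/2$, Theorem 4.7(i) places all the $v_t$ within $\delta$ of one subspace of dimension at most $m_0$. Then (10) gives $q\Delta n\lesssim1/\Delta\le T/R$. If $\delta<\Delta/2$, then (9) and $n\le T$ give $q\Delta n\lesssim T/R$ directly. Here $T/R=R$.

*Case (c).* The set $\mathcal U\subset\mathbb S^D$ has a net of at most $j$ points with radius $Cj^{-1/D}$. By (B4), all differences lie within $C\lambda^{-1/(2D)}$ of the span of their features. If $\delta$ is at least this large, (10) suffices. Otherwise (9) gives

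$$\frac\delta\lambda\le\min\Big\{\frac{\lambda^{1/2}}R,\ C\lambda^{-(2D+1)/(2D)}\Big\}\le CR^{-(2D+1)/(3D+1)}.$$

The last step takes the geometric mean with weights $\frac{2D+1}{3D+1}$ and $\frac D{3D+1}$. The last term of (11) is thus at most $CKT\,R^{-(2D+1)/(3D+1)}=CR$. □
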